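# The optimal trade-off between regret and cumulative constraint violation under clipped feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest achievable cumulative violation $\sum_{t=1}^T[g(x_t)]_+$ in the setting of Yuan and Lamperski (2018), where the feasible set contains a ball and the constraint is observed only when it is violated. For regret of order $T^\beta$, $1/2\le\beta<1$, they obtained $O(T^{1-\beta/2})$, and later work reduced this to $O(\sqrt T\log T)$. We show that the optimal dimension-free rate is $\Theta(T^{2-3\beta})$. Bounded violation is therefore possible exactly when regret of order at least $T^{2/3}$ is allowed. The optimal squared and single-step violations are $\Theta(T^{2-4\beta})$ and $\Theta(T^{-\beta})$. For strongly convex losses and logarithmic regret, the optimal cumulative violation is $\Theta(\log T)$, in place of $O(\sqrt{T\log T})$. The lower bounds hold for all randomized algorithms, and one deterministic algorithm matches all of them.

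## 1 Introduction

In online convex optimization (OCO) [19], a learner picks a point $x_t$ in each of $T$ rounds and is then charged a convex loss $f_t(x_t)$. For a feasible set $S=\{x:g(x)\le0\}$, its performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S}\sum_{t=1}^Tf_t(x).$$

Projecting onto $S$ can be expensive. Mahdavi et al. [9] and Jenatton et al. [6] project onto a ball instead and control the sum $\sum_tg(x_t)$, in which slack in some rounds can offset violation in others. Yuan and Lamperski [18] removed this cancellation. Writing $[a]_+=\max\{a,0\}$, they bounded

$$V_1=\sum_{t=1}^T[g(x_t)]_+,\qquad V_2=\sum_{t=1}^T[g(x_t)]_+^2,\qquad V_\infty=\max_{t\le T}\,[g(x_t)]_+ .$$

Their algorithm, Clipped-OGD, uses the value and a subgradient of $g$ only at infeasible plays. We call this *clipped feedback*. With such feedback, Sinha and Vaze [12] later obtained $O(\sqrt T)$ regret and $V_1=O(\sqrt T\log T)$. They also gave an $\Omega(\sqrt T)$ lower bound for constraints that vary with time.

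The formulation in [9, 18] has two further features: the constraint is fixed, and $S$ contains a ball of radius $r$ about the origin. The bounds in [18] do not exploit the ball. We find the optimal rates for this formulation in two cases.

**Convex Case:** For a regret budget $\rho\ge11\sqrt T/r$, up to a constant fraction of $T$, the optimal cumulative violation is $\Theta(T^2/(r\rho^3))$. For fixed $r$ and $\rho$ of order $T^\beta$, the comparison is as follows.

| | Yuan and Lamperski [18] | Optimal rate |
|---|---|---|
| $V_1$ | $O(T^{1-\beta/2})$ | $\Theta(T^{2-3\beta})$ |
| $V_2$ | $O(T^{1-\beta})$ | $\Theta(T^{2-4\beta})$ |
| $V_\infty$ | $O(T^{-1/6})$ for smooth $g$ and $\beta=1/2$ | $\Theta(T^{-\beta})$ for Lipschitz $g$ |

The restriction on $\rho$ is necessary. As $\rho$ passes through $\sqrt T/r$, the optimal violation drops abruptly from $\Omega(\sqrt T)$ to $O(r^2\sqrt T)$.

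**Strongly Convex Case:** The optimal cumulative violation is $\Theta(\log^2(T/\rho)/\rho)$. At logarithmic regret this is $\Theta(\log T)$, compared with $O(\sqrt{T\log T})$ in [12, 18].

## 2 Problem Formulation

We rescale the outer radius and the Lipschitz constants to one. Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$. An *instance* with parameters $r\in(0,1]$ and $H\in[0,1]$ satisfies two assumptions.

1. The function $g:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, and $r\mathcal B\subseteq S\subseteq\mathcal B$.
2. Each $f_t$ is $H$-strongly convex on $\mathcal B$, with subgradients of norm at most $1$. The convex case is $H=0$.

In round $t$ the algorithm plays $x_t\in\mathcal B$ and then receives $f_t$ and $[g(x_t)]_+$. If $g(x_t)>0$, it also receives a subgradient $\partial g(x_t)$. It has no other access to $g$. Several constraints are handled by setting $g=\max_ig_i$.

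Fix a regret budget $\rho>0$. For $p\in\{1,2,\infty\}$, define

$$V_p^*(\rho)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,V_p .$$

The infimum is over randomized algorithms whose expected regret is at most $\rho$ on every instance in dimension $d$. Both cases are governed by the stepsizes and their sum,

$$\eta_t=\frac1{\rho+Ht},\qquad P=\sum_{t=1}^T\eta_t\le\frac T\rho .$$

## 3 Algorithm and Lower Bound

**Algorithm 1: Anchored OGD**

**Input:** $T,H,\rho$. **Initialization:** $a_1=z_1=0$ and $q_1=n:=\rho/(5P)$.

For $t=1,\dots,T$:

1. Set $\lambda_t=q_t\eta_t$ and $y_t=[1-\lambda_t]_+z_t$. Play $x_t=a_t+\frac6{q_t}(y_t-a_t)$.
2. If $x_t\in S$, set $a_{t+1}=x_t$, $\mu_t=0$ and $z_t'=z_t$.
3. Otherwise set $a_{t+1}=a_t$ and
$$\nu_t=\frac{\partial g(x_t)}{\|\partial g(x_t)\|},\qquad\mu_t=\langle\nu_t,z_t-x_t\rangle,\qquad z_t'=z_t-\mu_t\nu_t .$$
4. With $w_t=\mu_t/\lambda_t$, update
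$$z_{t+1}=\Pi_{\mathcal B}\big(z_t'-\eta_t\partial f_t(z_t')\big),\qquad q_{t+1}=\max\Big\{n,\ q_t-1+\frac{q_tw_t^2}8\Big\}.$$

The anchor $a_t$ is the most recent feasible play. The algorithm takes a short step from the anchor toward a shrunken copy of the gradient descent iterate $z_t$, which keeps each violation shallow. The counter $q_t$ controls the shrinkage. It grows multiplicatively after a violation and falls by at most one per round, which keeps violations rare. A round costs $O(d)$ arithmetic operations, and $r$ is not an input.

All proofs are in the supplemental materials.

**Theorem 1.** *Suppose $P\ge1$ and $\rho\ge120P/r^2$. On every instance, Algorithm 1 satisfies*

$$\mathrm{Regret}_T\le\rho,\qquad V_1\le\frac{1040P^2}{r\rho},\qquad V_2\le\frac{8320P^2}{\rho^2},\qquad V_\infty\le\frac{16}\rho .$$

Our main result is the converse.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose $r\le1/4$, $H\le1/4$, $P\ge2^{10}$, $\rho\ge120P/r^2$ and $d\ge CT^7$. If a randomized algorithm has expected regret at most $\rho$ on every instance, then on some instance*

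$$\mathbb E\,V_1\ge\frac{cP^2}{r\rho}.$$

*If $H=0$, there are also instances with $\mathbb E\,V_2\ge cP^2/\rho^2$ and with $\mathbb E\,V_\infty\ge c/\rho$. The statement remains true if only instances with $g(0)\le-r$ are allowed.*

The idea is easiest to see for $H=0$ and fixed $r$. We divide time into about $T^2/\rho^2$ phases of length about $\rho^2/T$. Each phase rewards movement in a new direction, along which the boundary of $S$ is hidden in a window of width about $\rho/T$. Staying out of most windows costs more than $\rho$ in regret. Crossing a window within one phase requires steps of length about $1/\rho$, so the learner overshoots the boundary by that much. The overshoots add up to $T^2/\rho^3$.

### 3.1 Convex Case

For $H=0$ we have $P=T/\rho$, and the theorems determine all three measures.

**Proposition 1.** *Let $H=0$, $r\le1/4$ and $11\sqrt T/r\le\rho\le2^{-10}T$. Then, with absolute constants,*

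$$V_1^*(\rho)=\Theta\Big(\frac{T^2}{r\rho^3}\Big),\qquad V_2^*(\rho)=\Theta\Big(\frac{T^2}{\rho^4}\Big),\qquad V_\infty^*(\rho)=\Theta\Big(\frac1\rho\Big).$$

The lower end of this range is a true threshold.

**Proposition 2.** *Let $H=0$, $T^{-1/2}\le r\le1/4$ and $\rho\le\sqrt T/(64r)$. Then $V_1^*(\rho)\ge\sqrt T/32$.*

For example, let $r=T^{-1/4}$. Raising the regret budget from $T^{3/4}/64$ to $11T^{3/4}$ lowers the optimal violation from $\Omega(\sqrt T)$ to $O(1)$. By [12], Proposition 2 is tight up to a factor $\log T$ once $\rho$ exceeds a suitable constant multiple of $\sqrt T$.

### 3.2 Strongly Convex Case

For $H>0$ the stepsizes decay as in [4], and $P$ is logarithmic.

**Proposition 3.** *Fix $H,r\in(0,1/4]$. There are constants $c',C'>0$ such that, for $T\ge2$ and $C'\log T\le\rho\le c'T$,*

$$V_1^*(\rho)=\Theta\Big(\frac{\log^2(T/\rho)}\rho\Big).$$

*All constants depend only on $H$ and $r$.*

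Thus regret and violation can both be $O(\log T)$, while bounded violation costs regret of order $\log^2T$.

## 4 Relation with Previous Results

**The cost of clipping.** Hutchinson and Alizadeh [5] observe $g(x_t)$ and a subgradient at every play, feasible or not. They assume that subgradients have norm at least some $\sigma>0$ on a nonempty level set $\{g=-\epsilon\}$. Given a starting point with $g\le-\epsilon$, they obtain zero violation and $O(\sqrt T)$ regret, with a constant depending on $\sigma$ and $\epsilon$.

If $g(0)\le-r$, convexity gives these conditions with $\sigma=\epsilon=r/2$. On this same class, with $r$ fixed, Theorem 2 shows that clipped feedback forces $V_1=\Omega(\sqrt T)$ at regret $O(\sqrt T)$. The violation is therefore entirely due to clipping.

Without Slater's condition, our lower bounds also apply to unclipped first-order feedback. Replace $g$ by $[g]_+$ and return the zero subgradient on $S$.

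**First-order methods.** Yuan and Lamperski asked whether the approach of Yu et al. [16], with its $O(\sqrt T)$ long-term bound, extends to clipped constraints. The algorithms of [12, 17] reach this rate up to logarithmic factors, even for time-varying constraints and with no inner ball. Kolev et al. [8] obtain violation $O(t^{-1/2})$ in round $t$ for smooth constraints. With an inner ball, Theorem 1 removes both the logarithm and the smoothness assumption. To our knowledge it is the first dimension-free bound $V_1=o(\sqrt T)$ with sublinear regret for nonsmooth constraints under clipped feedback.

**Stronger access to the constraint.** Smaller violations are possible if one solves a convex program involving $g$ in each round [3, 15], or queries a separation oracle at points that are not played [2]. For time-varying constraints, [11] obtains logarithmic bounds for strongly convex losses by projecting onto the revealed feasible sets. The work [13] trades regret for violation using full information and dimension-dependent bounds. These methods lie outside our model.

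**Techniques.** Querying between a feasible point and an outside point is the in-out idea of Ben-Ameur and Neto [1]. Garber and Kretzu [2] used the fact that shrinking by $1-\lambda$ makes cuts $\lambda r$ deep. Hiding directions in high dimension is classical [10, 14], and Proposition 2 adapts that argument directly. A single phase of our construction resembles the search for a hidden valuation in posted pricing [7]. The new ingredients are the counter $q_t$ and the packing of many such searches into one convex set with an inner ball, in a way that prevents them from being run in parallel.

## 5 Conclusion

Under clipped feedback, the optimal product of regret and cumulative violation is of order $P^2/r$ throughout the range of Theorem 2. This single formula covers convex and strongly convex losses. Our lower bounds use nonsmooth constraints and dimension polynomial in $T$. They leave open the corresponding trade-offs for smooth constraints and for fixed dimension.

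# Supplemental Materials

## A Proof of Theorem 1

The hypotheses give $q_t\ge n\ge24/r^2$, $\eta_t\le1/120$ and $\lambda_1\le1/5$. In particular $\alpha_t:=6/q_t\le1/4$. We begin with the invariants of the algorithm.

**Lemma 1.** *In every round, $a_t\in S$, $\lambda_t\le3/2$ and $\|z_t-a_t\|\le2\lambda_t$. Moreover:*

*(i) $\|z_t'-x_t\|\le\|z_t-x_t\|\le2\lambda_t-6\eta_t$.*

*(ii) If $x_t\notin S$, then $\lambda_t<1$ and $r+g(x_t)/(8\eta_t)\le w_t\le2$.*

*(iii) $\|z_t'-u\|^2\le\|z_t-u\|^2-\mu_t^2$ for all $u\in S$. In particular, $z_t'\in\mathcal B$.*

*(iv) $q_{t+1}\eta_t\le3/2$.*

*Proof.* The three invariants hold at $t=1$. We assume them at time $t$, prove (i)–(iv), and then recover them at time $t+1$.

(i) The play $x_t=(1-\alpha_t)a_t+\alpha_ty_t$ lies in $\mathcal B$. Since $\|z_t-y_t\|\le\lambda_t$,

$$\|z_t-x_t\|\le2(1-\alpha_t)\lambda_t+\alpha_t\lambda_t=2\lambda_t-6\eta_t .$$

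The vector $z_t'-x_t$ is either $z_t-x_t$ or an orthogonal projection of it.

(ii) Convexity and $\|\partial g(x_t)\|\le1$ give

$$\langle\nu_t,x_t-u\rangle\ge g(x_t)>0\qquad\text{for all }u\in S. \tag{1}$$

Taking $u=r\nu_t$ shows that $\langle\nu_t,x_t\rangle>r$. Taking $u=a_t$ shows that

$$\langle\nu_t,y_t-x_t\rangle=\frac{1-\alpha_t}{\alpha_t}\langle\nu_t,x_t-a_t\rangle\ge\frac{q_t}8g(x_t).$$

Hence $\langle\nu_t,y_t\rangle>r$, which forces $\lambda_t<1$ and $\langle\nu_t,z_t\rangle>r$. Therefore

$$\mu_t=\lambda_t\langle\nu_t,z_t\rangle+\langle\nu_t,y_t-x_t\rangle\ge\lambda_tr+\frac{q_t}8g(x_t).$$

Dividing by $\lambda_t$ gives the lower bound on $w_t$. The upper bound follows from (i).

(iii) This is trivial if $x_t\in S$. Otherwise (1) gives $\langle\nu_t,z_t-u\rangle\ge\mu_t>0$, and the claim follows by expanding $\|z_t-\mu_t\nu_t-u\|^2$. Taking $u=0$ gives $z_t'\in\mathcal B$.

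(iv) In a feasible round, $q_{t+1}\le q_t$ and $\lambda_t\le 3/2$. In an infeasible round, $q_{t+1}\le\frac32q_t$ and $\lambda_t<1$.

We turn to time $t+1$. By construction $a_{t+1}\in S$, and (iv) gives $\lambda_{t+1}\le3/2$. Since $\eta_{t+1}=\eta_t(1-H\eta_{t+1})$,

$$2\lambda_{t+1}=2\eta_t(q_{t+1}-H\lambda_{t+1})\ge\eta_t(2q_{t+1}-3). \tag{2}$$

The projection is non-expansive, so $\|z_{t+1}-a_{t+1}\|\le\|z_t'-a_{t+1}\|+\eta_t$. There are two cases.

- In a feasible round, this is at most $\eta_t(2q_t-5)$ by (i), and $q_{t+1}\ge q_t-1$.
- In an infeasible round, it is at most $\eta_t(2q_t+1)$ by (iii), and $q_{t+1}\ge q_t-1+nr^2/8\ge q_t+2$.

In both cases (2) gives $\|z_{t+1}-a_{t+1}\|\le2\lambda_{t+1}$. ∎

*Proof of Theorem 1.* **Regret.** Fix $u\in S$, and write $b_t=\|z_t-u\|^2$ and $\eta_0=1/\rho$. Strong convexity, the gradient step and Lemma 1(iii) give

$$
\begin{aligned}
f_t(z_t')-f_t(u)&\le\Big(\frac1{2\eta_t}-\frac H2\Big)\|z_t'-u\|^2-\frac{b_{t+1}}{2\eta_t}+\frac{\eta_t}2\\
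&\le\frac{b_t}{2\eta_{t-1}}-\frac{b_{t+1}}{2\eta_t}+\frac{\eta_t}2-\frac{5\mu_t^2}{16\eta_t}.
\end{aligned}\tag{3}
$$

The last step uses $1/\eta_t-H=1/\eta_{t-1}\ge5/(8\eta_t)$.

Since $w_t^2\le4$, the counter update satisfies

$$(q_{t+1}-n)^2\le\Big(q_t-n-1+\frac{q_tw_t^2}8\Big)^2\le(q_t-n)^2-2(q_t-n)+1+\frac5{16}q_t^2w_t^2 .$$

Let $\Phi_t=\eta_t(q_t-n)^2$. Multiplying by $\eta_t$, and using $\eta_{t+1}\le\eta_t$ and $q_tw_t=\mu_t/\eta_t$, we get

$$2\lambda_t\le\Phi_t-\Phi_{t+1}+(2n+1)\eta_t+\frac{5\mu_t^2}{16\eta_t}. \tag{4}$$

By Lemma 1(i), $f_t(x_t)-f_t(z_t')\le2\lambda_t-6\eta_t$. We combine this with (3) and (4), so that the terms in $\mu_t^2$ cancel, and sum over $t$. Since $b_1\le1$ and $\Phi_1=0$,

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le\frac\rho2+2nP\le\rho .$$

**Violation.** In an infeasible round, $1/q_t\le r^2/24\le w_t^2/24$, so

$$\log\frac{q_{t+1}}{q_t}\ge\log\Big(1+\frac{w_t^2}{12}\Big)\ge\frac{w_t^2}{16}.$$

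In a feasible round, $w_t=0$ and $\log(q_{t+1}/q_t)\ge-1/n$. Lemma 1(iv) gives $q_{t+1}/n\le7.5P(1+t/\rho)$. Using $P\ge1$, we obtain for every $t$

$$\sum_{s\le t}w_s^2\le16\Big(\log(7.5P)+\frac t\rho+\frac tn\Big)\le34P^2+\frac{96Pt}\rho .$$

The stepsizes are non-increasing, so summation by parts yields

$$\sum_{t=1}^T\eta_tw_t^2\le34P^2\eta_1+\frac{96P^2}\rho\le\frac{130P^2}\rho .$$

By Lemma 1(ii), $[g(x_t)]_+\le8\eta_tw_t$ with $w_t\in\{0\}\cup[r,2]$. Hence

$$V_1\le\frac8r\sum_t\eta_tw_t^2,\qquad V_2\le\frac{64}\rho\sum_t\eta_tw_t^2,\qquad V_\infty\le\frac{16}\rho .$$

These give the stated bounds. ∎

## B Proof of Theorem 2

We draw a random instance before play begins. Expectations are over both the instance and the algorithm's coins, so each lower bound on an expectation holds for some fixed instance.

**Parameters.** Let $\gamma=2^{-10}$ and $A=2^{17}$. Let $M$ be any integer with $1\le M\le1/(16r^2)$, and put $\kappa=M^{-1/2}\in[4r,1]$. The first $KN$ rounds form $K=\lfloor T/N\rfloor$ phases of length $N=\lceil A\rho/P\rceil$. The hypotheses give

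$$M\le N\le\frac{2A\rho}P\le\frac{\rho P}2\le\frac T2 .$$

For $k\le K$, define

$$s_k=\gamma N\eta_{kN},\qquad\sigma=\sum_{k=1}^Ks_k,\qquad L=8\Big\lceil\frac{8N}M\Big\rceil,\qquad\Delta_k=\frac{s_k}{4ML}\ge\frac{s_k}{288N}.$$

Monotonicity of $\eta_t$ gives $P-N/\rho\le\sum_kN\eta_{kN}\le P$. Consequently

$$\frac{\gamma P}2\le\sigma\le\gamma P,\qquad N\sigma\ge64\rho,\qquad\sum_ks_k^2\le\frac{\gamma N}\rho\,\sigma\le2A\gamma^2=\frac14 . \tag{5}$$

**The constraint.** Let $e$ be the first standard basis vector. For $k\le K$ and $i\le M$, give each of the *hidden vectors* $c_k$ and $v_{k,i}$ its own block of $D$ further coordinates. Each hidden vector is a uniformly random standard basis vector of its block. Here

$$\xi=\kappa\Delta_K/2,\qquad D=\lceil24T^2/\xi^2\rceil .$$

There are $K(M+1)\le2T$ blocks. Since $\kappa\ge T^{-1/2}$ and $\Delta_K\ge\gamma/(576T)$, they use $O(T^6)$ coordinates in total.

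Let $J_{k,i}$ be uniform on $I_i=\{(i-1)L+1,\dots,iL\}$. All these choices are independent. The *level* of $x$ in phase $k$ is

$$\ell_k(x)=\langle e+c_k,x\rangle-\tfrac12 .$$

Define $2g(x)$ to be the maximum of the following pieces:

- the two fixed pieces $\|x\|-1$ and $\langle e,x\rangle-\frac12$;
- the *caps* $\ell_k(x)-s_k$;
- the *walls* $\kappa\big(\ell_k(x)-2J_{k,i}\Delta_k\big)-\langle v_{k,i},x\rangle$.

Every piece is convex, $2$-Lipschitz, and at most $-\kappa/2$ at the origin. Thus $g$ is convex and $1$-Lipschitz, $g(0)\le-r$, and $r\mathcal B\subseteq S\subseteq\mathcal B$. At an infeasible play, the oracle returns half the gradient of the first maximizing piece in a fixed order.

**The losses.** Put

$$m_k=\frac e2+\sum_{j<k}s_j\Big(c_j+\kappa\sum_{i=1}^Mv_{j,i}\Big),\qquad u=m_{K+1}.$$

By (5), $\|m_k\|^2\le\|u\|^2=\frac14+2\sum_ks_k^2<1$. Also $\ell_k(u)=s_k$ and $\langle v_{k,i},u\rangle=\kappa s_k$, so $u\in S$. In phase $k$ the loss is

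$$f_t(x)=-\frac14\ell_k(x)+\frac H2\|x-m_k\|^2 .$$

After the last phase it is $\frac H2\|x-u\|^2$. All loss gradients on $\mathcal B$ have norm at most $\sqrt2/4+2H<1$, so the instance is admissible.

**An auxiliary game.** We assign each piece a round in which it *opens*. It stays open from then on.

- The fixed pieces are open from the start.
- Cap $k$ opens in the first round of phase $k$.
- Wall $(k,i)$ opens in the first round of phase $k$ with $\ell_k(x_t)\ge(2J_{k,i}-1)\Delta_k$. If there is no such round, it opens in the last round of that phase.

The auxiliary game uses the same instance, coins and losses as the true game. Its clipped feedback in round $t$ is computed only from pieces opened in rounds up to and including $t$. If the algorithm is undefined on some history, we extend it arbitrarily.

Associate $c_k$ with cap $k$ and $v_{k,i}$ with wall $(k,i)$. Let $\mathcal G$ be the following event in the auxiliary game: every hidden vector $v$ satisfies $|\langle v,x_t\rangle|<\xi$ in all rounds up to and including the one in which its piece opens.

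**Lemma 2.** *We have $\Pr(\mathcal G)\ge11/12$. On $\mathcal G$, the two games produce the same plays.*

*Proof.* Fix a hidden vector $v$ and condition on all other randomness. In the auxiliary game, the opening round of its piece and the plays through that round do not depend on $v$. For a fixed $x\in\mathcal B$, Markov's inequality gives $\Pr(|\langle v,x\rangle|\ge\xi)\le1/(D\xi^2)$. A union bound over vectors and rounds gives

$$\Pr(\mathcal G^c)\le\frac{2T^2}{D\xi^2}\le\frac1{12}.$$

Now assume $\mathcal G$, and consider an auxiliary play $x_t$. Put $\theta=[\langle e,x_t\rangle-\frac12]_+$. We claim that every unopened piece is strictly below $\theta$ at $x_t$.

An unopened wall of the current phase $k$ has value less than $-\kappa\Delta_k+\xi<0$. For a later phase $k$, we have $\ell_k(x_t)<\theta+\xi$. Its cap is therefore less than $\theta+\xi-s_k<\theta$, and each of its walls is less than

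$$\kappa(\theta+\xi-2\Delta_k)+\xi<\theta .$$

This proves the claim. Since $\theta$ is either zero or the value of an open piece, unopened pieces do not affect the clipped feedback. The two games agree by induction on $t$. ∎

Call phase $k$ *active* if one of its plays has $\ell_k(x_t)\ge s_k/2$. Let $p_k$ be the probability of this in the true game. In the auxiliary game, call wall $(k,i)$ *overshot* if $\ell_k(x_t)\ge(2J_{k,i}+1)\Delta_k$ in its opening round. Let $X_k$ be the number of overshot walls of phase $k$ on $\mathcal G$, and set $X_k=0$ outside $\mathcal G$.

**Lemma 3.** *We have $\mathbb E\,X_k\ge M(p_k-1/3)$. In the true game,*

$$V_1\ge\frac\kappa4\sum_k\Delta_kX_k,\qquad V_2\ge\frac{\kappa^2}{16}\sum_k\Delta_k^2X_k,$$

*and $V_\infty\ge\kappa\Delta_k/4$ whenever $X_k\ge1$.*

*Proof.* Consider phase $k$ of the auxiliary game. A play *lands in cell $j$* if its level lies in $[(2j-1)\Delta_k,(2j+1)\Delta_k)$. We distinguish two kinds of index.

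- Index $i$ is *crowded* if more than $L/8$ plays of the phase land in cells of $I_i$.
- Index $i$ is *lucky* if the play that opens wall $(k,i)$ lands in cell $J_{k,i}$, and is among the first $L/8$ plays of the phase that land in cells of $I_i$.

The sets $I_i$ are disjoint, so at most $8N/L\le M/8$ indices are crowded.

To bound the probability of being lucky, condition on everything except $J_{k,i}$. Run the auxiliary game with wall $(k,i)$ kept unopened throughout phase $k$. Until the end of that phase, this run does not depend on $J_{k,i}$. Its plays agree with the auxiliary plays through the wall's opening round. Its first $L/8$ landings in $I_i$ during the phase cover at most $L/8$ of the $L$ cells. Hence $i$ is lucky with probability at most $1/8$.

An active phase reaches level $s_k/2=2ML\Delta_k$. Every wall of the phase is then opened by a play of level at least $(2J_{k,i}-1)\Delta_k$. A wall that is not overshot must therefore have a crowded or lucky index. With Lemma 2, this gives

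$$\mathbb E\,X_k\ge M\Big(p_k-\frac1{12}\Big)-\frac M8-\frac M8=M\Big(p_k-\frac13\Big).$$

Finally, assume $\mathcal G$, and suppose that $x_t$ opens and overshoots $h\ge1$ walls. Their positions $J_{k,i}$ are distinct integers. If $J$ is the smallest of them, then $\ell_k(x_t)\ge(2J+2h-1)\Delta_k$. The wall at position $J$ gives

$$2g(x_t)\ge\kappa(2h-1)\Delta_k-\xi\ge\frac{\kappa h\Delta_k}2 .$$

This proves the claim about $V_\infty$. Summing over rounds, and using $h^2\ge h$, proves the other two. ∎

*Proof of Theorem 2.* Suppose first that $\mathbb E\,V_1>2\rho$. Then the bound on $V_1$ follows from $\rho\ge120P/r^2$. If $H=0$, then $\rho^2\ge T$ and $P\le\rho$, so the other two bounds follow from $V_2\ge V_1^2/T$ and $V_\infty\ge V_1/T$. For each choice of $M$ below, we may therefore assume $\mathbb E\,V_1\le2\rho$.

We show that the regret guarantee makes most phases active. The quadratic terms cost the comparator $u$ a total of

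$$\frac{HN}2\sum_k\|u-m_k\|^2=H\sum_kkNs_k^2\le\gamma N\sigma .$$

They cost the learner at least zero. In an inactive phase, $s_k-\ell_k(x_t)>s_k/2$ in every round. In any phase, the cap gives $s_k-\ell_k(x_t)\ge-2[g(x_t)]_+$. Hence

$$\rho\ge\mathbb E\,\mathrm{Regret}_T\ge\frac N8\sum_ks_k(1-p_k)-\frac12\mathbb E\,V_1-\gamma N\sigma .$$

By (5),

$$\sum_ks_k(1-p_k)\le\frac{16\rho}N+8\gamma\sigma\le\frac\sigma3 .$$

Lemma 3 now yields

$$\sum_ks_k\,\mathbb E\,X_k\ge\frac{M\sigma}3 . \tag{6}$$

Take $M=\lfloor1/(16r^2)\rfloor$, so that $\kappa M=\sqrt M\ge1/(6r)$. Then

$$\mathbb E\,V_1\ge\frac\kappa4\cdot\frac1{288N}\cdot\frac{M\sigma}3=\Omega\Big(\frac\sigma{rN}\Big)=\Omega\Big(\frac{P^2}{r\rho}\Big).$$

For the remaining claims, let $H=0$ and take $M=1$. All the $s_k$ are equal, and the $\Delta_k$ share a value $\Delta\ge\gamma/(288\rho)$. Also $K\ge T/(2N)\ge P^2/(4A)$. Inequality (6) becomes $\sum_k\mathbb E\,X_k\ge K/3$, with $X_k\in\{0,1\}$. Lemma 3 gives

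$$\mathbb E\,V_2\ge\frac{K\Delta^2}{48}=\Omega\Big(\frac{P^2}{\rho^2}\Big),\qquad\mathbb E\,V_\infty\ge\frac\Delta{12}=\Omega\Big(\frac1\rho\Big).$$

This completes the proof. ∎

## C Proof of the Propositions

*Proof of Proposition 1.* We have $P=T/\rho\ge2^{10}$ and $\rho^2\ge121T/r^2$. Thus Theorems 1 and 2 both apply. ∎

*Proof of Proposition 2.* Set

$$\kappa=4r,\qquad s=\frac1{2\kappa\sqrt T}\le\frac18,\qquad\Delta=\frac s{4T},\qquad\xi=\frac{\kappa\Delta}2 .$$

Draw hidden vectors $v_1,\dots,v_T$ as in Section B, from blocks of size $D\ge2T^2/(s\xi^2)$. Let $\ell(x)=\langle e,x\rangle-\frac12$ and $f_t=-\ell$. Define $2g(x)$ to be the maximum of $\|x\|-1$ and the walls

$$\kappa(\ell(x)-i\Delta)-\langle v_i,x\rangle,\qquad i=1,\dots,T .$$

As before, $g$ is $1$-Lipschitz and $g(0)\le-r$. The point $u=(\frac12+s)e+\kappa s\sum_iv_i$ is feasible and has $\ell(u)=s$.

In the auxiliary game, let wall $i$ open in round $i$, and define $\mathcal G$ as before. The union bound of Lemma 2 gives $\Pr(\mathcal G^c)\le T^2/(D\xi^2)\le s/2$. On $\mathcal G$, every wall $i>t$ is strictly below wall $t$ at $x_t$, so the two games agree. Wall $t$ then gives $2g(x_t)\ge\kappa(\ell(x_t)-s/2)$. Outside $\mathcal G$ we use $\ell(x_t)\le1/2$. Therefore

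$$\rho\ge Ts-\mathbb E\sum_t\ell(x_t)\ge\frac{Ts}4-\frac2\kappa\,\mathbb E\,V_1 .$$

Rearranging gives $\mathbb E\,V_1\ge\sqrt T/16-2r\rho\ge\sqrt T/32$. ∎

*Proof of Proposition 3.* Comparison with an integral gives

$$\frac1H\log\Big(1+\frac{HT}{\rho+H}\Big)\le P\le\frac1H\log\Big(1+\frac{HT}\rho\Big).$$

For $C'$ large enough and $c'$ small enough, it follows that $P\ge2^{10}$, $\rho\ge120P/r^2$ and $P=\Theta(\log(T/\rho))$. Theorems 1 and 2 then give the claim. ∎
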